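# On the tangential cone condition in arbitrary Banach spaces for the inverse conductivity problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularizing Levenberg-Marquardt scheme in Banach spaces converges under a tangential cone condition, whose validity depends on the chosen norms. We ask whether some choice of norms makes this condition true for the identification of a diffusion coefficient. Consider a region that contains no sources or receivers and in which the background coefficient is smooth. We admit any Banach space of bounded parameters containing the test functions of this region, and any closed linear processing of the data into a Banach space for which the forward map is continuous. We prove that the stability is then at best logarithmic, and that the cone condition holds only if the processed data are blind to small smooth perturbations in the region. For the Calderón problem with Dirichlet-to-Neumann data and a continuously differentiable forward map, the first step of the scheme from the constant conductivity fails to exist for some exact solutions arbitrarily close to it. In contrast, on a Hilbert space of conductivities that extend holomorphically to a sufficiently large polydisc, the cone condition holds near the constant conductivity and the scheme converges.

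**Key words.** Nonlinear inverse problems in Banach spaces, Levenberg-Marquardt scheme, tangential cone condition, Calderón problem, instability

**AMS subject classifications.** 65J15, 65J20, 35R30

## 1. Introduction

We are concerned with ill-posed equations

$$F(x)=y, \tag{1.1}$$

where $F$ acts between Banach spaces $\mathcal X$ and $\mathcal Y$ and sends the coefficient of an elliptic equation to measurements of its solutions. Much of the convergence theory of iterative methods for (1.1) rests on the tangential cone condition

$$\|F(\bar x)-F(x)-F'(x)(\bar x-x)\|\le\eta\|F(\bar x)-F(x)\|,\qquad \eta<1, \tag{1.2}$$

imposed for all $x,\bar x$ in a ball [7]. Hanke [6] analyzed the regularizing Levenberg-Marquardt scheme in Hilbert spaces under a condition of this type. Jin [10] extended the scheme to uniformly convex and uniformly smooth $\mathcal X$ and to arbitrary smooth $\mathcal Y$.

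Condition (1.2) is easy to verify when the state is observed throughout the domain. Much less is known for remote measurements, the model case being the Calderón problem of electrical impedance tomography [2]. There the condition has been established for finite-dimensional families of conductivities [14] and under monotonicity restrictions [12]. It also follows from suitable Hölder stability estimates [4, 9]. A different route enlarges the parameter space to obtain a range invariance condition [11].

The Banach space theory suggests looking for norms adapted to the problem. The exponential instability of the Calderón problem [15, 13] does not settle whether such norms exist, because it concerns the usual data norms. Indeed, for radial Schrödinger potentials an unbounded linear transformation of the data, the Born approximation, restores Hölder stability [3].

In this paper we show that no adapted norms exist once $\mathcal X$ contains the test functions. We work near a coefficient that is smooth in a region free of sources and receivers. The main step is Theorem 3.3: if the nonlinear map $F$ is merely continuous into $\mathcal Y$, then on the data of localized perturbations the norm of $\mathcal Y$ is dominated by one explicit, strongly smoothing Hilbert-Schmidt norm. This has three consequences.

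- The stability is at best logarithmic in every such data norm (Theorem 3.4).
- Condition (1.2), and even much weaker conditions, force $F'$ to vanish on the test functions of the region (Theorem 4.2). Thus (1.2) fails for the Calderón problem (Corollary 4.3).
- For that problem, with $F$ continuously differentiable, the scheme started at the constant conductivity breaks down for exact solutions arbitrarily close to the initial guess (Theorem 4.4).

The assumption on $\mathcal X$ cannot be dropped. Theorem 5.3 proves (1.2), and hence convergence, near the constant conductivity in an infinite-dimensional space of analytic functions containing all polynomials.

Our negative results concern linear processing of the data, and do not cover nonlinear transformations such as the scattering transform. Theorem 4.4 fixes the initial guess and varies the exact solution, so it does not exclude convergence to a fixed solution from sufficiently close guesses.

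Several tools are borrowed. The second order effect of oscillating coefficients comes from small amplitude homogenization [18]. The iterated interior estimates in Lemma 2.3 follow [1, 13], and the absorption argument ending Lemma 3.2 is that of [5]. Section 5 uses exponential solutions [2, 17] and the Malgrange-Ehrenpreis averaging device [8]. To our knowledge, the bound for an unknown data norm in Theorem 3.3 is new.

Section 2 recalls the scheme and sets up the forward problem. Section 3 proves the bound for the data norm and the instability result. Section 4 treats the cone condition and the breakdown of the scheme, and Section 5 proves convergence for analytic conductivities.

## 2. Preliminaries

Let $\|y^\delta-y\|\le\delta$. Given $x_n$, the scheme of [10] takes $x_{n+1}$ to be the minimizer of

$$\frac1r\|y^\delta-F(x_n)-F'(x_n)(x-x_n)\|^r+\alpha_n\Delta_p(x,x_n),$$

where $1<p,r<\infty$ and $\Delta_p$ is the Bregman distance of $\|\cdot\|^p/p$. For a fixed $\mu\in(0,1)$, the parameter $\alpha_n>0$ is determined by

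$$\|y^\delta-F(x_n)-F'(x_n)(x_{n+1}-x_n)\|=\mu\|y^\delta-F(x_n)\|. \tag{2.1}$$

One stops at the first index $n_\delta$ whose residual is at most $\tau\delta$. We will need the following special case of [10, Lemma 3.3 and Theorem 4.3].

**Lemma 2.1.** *Let $\mathcal X,\mathcal Y$ be Hilbert spaces and $p=r=2$. Let $F$ be continuously differentiable and satisfy (1.2) on a closed ball whose center $x^\dagger$ is the only solution of (1.1) in that ball. Suppose that $\eta<\mu<1-2\eta$ and $\tau>(1+\eta)/(\mu-\eta)$. Then for every initial guess in the ball the scheme is well-defined and stays in the ball, $n_\delta=O(1+|\log\delta|)$, and $x_{n_\delta}\to x^\dagger$ as $\delta\to0$.*

We next describe the forward problem. Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, and let $V$ be a closed subspace with $H_0^1(\Omega)\subset V\subset H^1(\Omega)$. Define $A_\sigma:V\to V^*$ by

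$$\langle A_\sigma u,v\rangle=\int_\Omega\sigma\nabla u\cdot\nabla v\,dz+b(u,v),$$

where $b$ is a bounded symmetric form depending only on boundary traces. We fix $\sigma_0\in L^\infty(\Omega)$ with a positive lower bound such that $A_{\sigma_0}$ is coercive. We also fix a nonempty open set $\omega\subset\Omega$ on which $\sigma_0$ is $C^\infty$.

Sources and receivers are taken from

$$H=\{f\in V^*: f=0\text{ on }C_c^\infty(\omega)\}.$$

Let $\mathcal Y_0$ be the Banach space of bounded symmetric bilinear forms on $H$. For small $h\in L^\infty(\Omega)$ vanishing outside $\omega$, the change in all possible measurements is

$$\Phi(h)(f,g)=\langle g,(A_{\sigma_0}^{-1}-A_{\sigma_0+h}^{-1})f\rangle,\qquad f,g\in H.$$

Regard $\nabla$ as a map from $V$ to $L^2(\omega;\mathbb R^d)$, and put $S=\nabla A_{\sigma_0}^{-1}$ and $\Gamma=\nabla A_{\sigma_0}^{-1}\nabla^*$. For a bounded symmetric operator $M$ on $L^2(\omega;\mathbb R^d)$, define $[M]\in\mathcal Y_0$ by $[M](f,g)=(MSf,Sg)$. Functions are identified with multiplication operators, and operators on subsets of $\omega$ are extended by zero. The Neumann series gives

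$$\Phi(h)=[\mathcal T(h)],\qquad \mathcal T(h)=h-h\Gamma h+h\Gamma h\Gamma h-\cdots. \tag{2.2}$$

Fix $z_0\in\omega$, write $B_r$ for the ball with center $z_0$ and radius $r$, and choose $R_0\le1/2$ with $\bar B_{R_0}\subset\omega$. For $r\le R_0$, let $\mathcal H_r$ be the closed subspace of $L^2(B_r;\mathbb R^d)$ formed by the gradients of solutions of $\nabla\cdot(\sigma_0\nabla u)=0$. Note that $Sf|_{B_r}\in\mathcal H_r$ for $f\in H$.

Let $\Gamma_0$ be the Fourier multiplier with symbol $\xi\otimes\xi/|\xi|^2$. Away from the origin its convolution kernel is

$$\Gamma_0(z)=\frac{I-d\,z\otimes z/|z|^2}{|\mathbb S^{d-1}|\,|z|^d}.$$

**Lemma 2.2.** *(a) On $B_{R_0}$ one has $\Gamma=\sigma_0^{-1}\Gamma_0+E$, where $E$ is an integral operator with $|E(z,z')|\le C|z-z'|^{1-d}$.*

*(b) For $0<s<r\le R_0$ and $p\in\mathcal H_r$,*

$$\sup_{B_{r-s}}|\partial^\alpha p|\le C_\alpha s^{-|\alpha|}\sup_{B_r}|p|,\qquad \|p\|_{H^k(B_{r-s})}\le C_ks^{-k}\|p\|_{L^2(B_r)}.$$

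These are standard facts of interior elliptic theory [8]. For (a), observe that in $\omega$ the operator $A_{\sigma_0}^{-1}$ differs from a parametrix by an operator with smooth kernel. Hence $\Gamma$ is pseudodifferential of order zero with principal symbol $\sigma_0^{-1}\xi\otimes\xi/|\xi|^2$, and $E$ has order $-1$.

**Lemma 2.3.** *Let $R\le R_0$. The singular values of the restriction map $J:\mathcal H_{R/2}\to L^2(B_{R/4};\mathbb R^d)$ satisfy $s_n(J)\le C\exp(-cn^{1/(d+1)})$ for some $c,C>0$.*

*Proof.* Write $J$ as a product of $k$ restrictions between the spaces $\mathcal H_r$ with equally spaced radii. By Lemma 2.2(b), each factor has norm at most $Ck$ into $H^1$. Its $n$-th singular value is therefore at most $Ckn^{-1/d}$, which is below $e^{-1}$ for $n\ge C'k^d$. For such $n$, the multiplicative inequality for singular values gives $s_{kn}(J)\le e^{-k}$. This implies the claim. □

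## 3. The data norm

We impose the following conditions on the spaces.

**Assumption 3.1.** (a) $\mathcal X$ is a Banach space that is continuously embedded in $L^\infty(\Omega)$ and contains $C_c^\infty(\omega)$.

(b) $F$ is a continuous map from a neighborhood of $\sigma_0$ in $\sigma_0+\mathcal X$ into a Banach space $\mathcal Y$.

(c) There is a closed linear operator $P:D(P)\subset\mathcal Y_0\to\mathcal Y$ such that, for all small $h\in\mathcal X$ with compact support in $\omega$,

$$\Phi(h)\in D(P)\quad\text{and}\quad F(\sigma_0+h)-F(\sigma_0)=P\Phi(h).$$

Parameter spaces such as $L^p$ or $BV$ are included by intersecting them with $L^\infty$. The operator $P$ need be neither bounded nor injective. For example, $F$ may record the state generated by a source $f\in H$ in an open set $O$ disjoint from $\omega$, and $\mathcal Y$ may be any Banach space continuously embedded in $\mathcal D'(O)$ for which (b) holds. Full or partial Neumann-to-Dirichlet data are obtained with $V=H^1(\Omega)$ and $b(u,v)=\int_{\partial\Omega}u\int_{\partial\Omega}v$.

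For the Calderón problem we write the Dirichlet-to-Neumann map as

$$\Lambda(\sigma)(f,g)=\int_\Omega\sigma\nabla u_f\cdot\nabla u_g\,dz,\qquad f,g\in H^1(\Omega),$$

where $\nabla\cdot(\sigma\nabla u_f)=0$ and $u_f-f\in H_0^1(\Omega)$. By a *space of forms* we mean any Banach space $\mathcal Y$ of symmetric bilinear forms on $C^\infty(\bar\Omega)$ on which each evaluation $y\mapsto y(f,g)$ is continuous.

If $F=\Lambda(\cdot)-\Lambda(\sigma_0)$ satisfies (b) with such a space, then (c) holds whenever $\omega\Subset\Omega$. To see this, take $V=H_0^1(\Omega)$ and a cutoff $\psi$ equal to $1$ near $\partial\Omega$ and to $0$ on $\omega$. Then $\tilde f=\nabla\cdot(\sigma_0\nabla(\psi f))$ belongs to $H$, and $F(\sigma_0+h)(f,g)=\Phi(h)(\tilde f,\tilde g)$. The operator $(Py)(f,g)=y(\tilde f,\tilde g)$ is closed on its maximal domain. Moreover $S\tilde f=\nabla u_f$ in $\omega$, with $u_f$ the solution for $\sigma_0$.

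From now until the end of Section 4, Assumption 3.1 is in force. By the closed graph theorem, the Fréchet space of smooth functions supported in $\bar B_{R_0}$ embeds continuously in $\mathcal X$. Hence there is an integer $m\ge d$ with

$$H_0^m(B_{R_0})\hookrightarrow\mathcal X. \tag{3.1}$$

Let $U$ be a closed ball about $0$ in $H_0^m(B_{R_0})$. We take it so small that Assumption 3.1(c) applies on $U$, that $\|h\|_\infty\|\Gamma\|\le1/2$, and that $\|P\Phi(h)\|\le1$ for $h\in U$.

Let $\mathcal L$ be the space of functionals on $\mathcal Y_0$ given by finite sums

$$\ell(y)=\sum_jc_j\,y(f_j,f_j),\qquad c_j\in\mathbb R,\quad f_j\in H.$$

By polarization, they separate the points of $\mathcal Y_0$. Put $|\ell|_U=\sup_{h\in U}|\ell(\Phi(h))|$.

**Lemma 3.1.** *If $y\in\mathcal Y_0$ satisfies $|\ell(y)|\le|\ell|_U$ for all $\ell\in\mathcal L$, then $y\in D(P)$ and $\|Py\|\le1$.*

*Proof.* In its weak topology $U$ is compact and metrizable. The functions $\ell\circ\Phi$ are weakly continuous on $U$, since $H_0^m(B_{R_0})$ embeds compactly in $L^\infty$. By hypothesis, $\ell\circ\Phi\mapsto\ell(y)$ is a well-defined functional of norm at most one on a subspace of $C(U)$. The Hahn-Banach and Riesz theorems give a signed measure $\nu$ of total variation at most one with

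$$\ell(y)=\int_U\ell(\Phi(h))\,d\nu(h),\qquad \ell\in\mathcal L.$$

The weak and norm Borel sets of $U$ coincide by separability. The map $h\mapsto(\Phi(h),P\Phi(h))$ is bounded and norm continuous, with values in the graph of $P$, which is a Banach space. Its Bochner integral therefore exists and lies in the graph. The first component of this integral is $y$, and the second has norm at most one. □

With $\ell\in\mathcal L$ we associate the smooth matrix kernel

$$W(z,z')=\sum_jc_j\,(Sf_j)(z)\otimes(Sf_j)(z'),\qquad z,z'\in\omega.$$

Then $\ell([M])=\langle M,W\rangle$, where $\langle M,K\rangle=\operatorname{tr}(MK^*)$ and kernels are identified with integral operators. The linearized data involve only $\operatorname{tr}W(z,z)$. The next lemma shows that the nonlinear data control all of $W$. The idea is to insert two small inclusions and read off $W$ from their interaction.

**Lemma 3.2.** *There are $R\in(0,R_0]$ and $C>0$ such that*

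$$\sup_{B_{R/2}\times B_{R/2}}|W|\le C|\ell|_U\qquad\text{for all }\ell\in\mathcal L.$$

*Proof.* By homogeneity it suffices to give a uniform bound when $|\ell|_U\le1$. Let $N(r)=\sup_{B_r\times B_r}|W|$, which is finite for $r\le R_0$. The numbers $R\le R_0$ and $\kappa\in(0,1/4]$ will be chosen at the end. Constants denoted by $C$ do not depend on them or on $\ell$.

*Step 1: the profiles.* For a real test function $\phi$ on the unit ball, define the matrix

$$Q_\phi=\int\phi\,\Gamma_0\phi\,dz=(2\pi)^{-d}\int|\hat\phi(\xi)|^2\frac{\xi\otimes\xi}{|\xi|^2}\,d\xi.$$

For $\phi=\chi\cos(ke\cdot z)$ with $|e|=1$, it tends to $\frac12\|\chi\|_2^2\,e\otimes e$ as $k\to\infty$. Hence there is a finite family $\mathcal F$ of profiles with $|\phi|\le1$ whose matrices span all symmetric matrices. We claim that for some $c_0>0$,

$$\max_{\phi_1,\phi_2\in\mathcal F}|\langle Q_{\phi_1}\Gamma_0(e)Q_{\phi_2},Z\rangle|\ge c_0|Z| \tag{3.2}$$

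for all unit vectors $e$ and all $d\times d$ matrices $Z$. If the left side vanishes, then $(v\cdot\Gamma_0(e)w)(v\cdot Zw)=0$ for all $v,w\in\mathbb R^d$. The first factor is a nonzero polynomial, so $Z=0$. Compactness now gives (3.2).

*Step 2: two inclusions.* Let $R/2\le r-3s<r\le R$ and $z_1,z_2'\in B_{r-3s}$. Choose $z_2$ with

$$|z_2-z_2'|\le\kappa s,\qquad \lambda:=|z_1-z_2|\ge\kappa s.$$

Applying Lemma 2.2(b) in each variable gives

$$|\partial_z^\alpha\partial_{z'}^{\alpha'}W|\le C_{\alpha,\alpha'}s^{-|\alpha|-|\alpha'|}N(r)\quad\text{on }B_{r-s}\times B_{r-s}. \tag{3.3}$$

In particular,

$$|W(z_1,z_2')-W(z_1,z_2)|\le C\kappa N(r). \tag{3.4}$$

Put $\varepsilon=\kappa^2s$ and $\beta=(\varepsilon/\lambda)^d$, so that $\varepsilon^d\le\beta\le\kappa$. Let $D_i$ be the ball with center $z_i$ and radius $\varepsilon$. The doubled balls lie in $B_{r-s}$. Rescale them to unit size, insert cutoffs, and expand the kernel in a Fourier series in $(z,z')$. The series converges absolutely by (3.3), and we obtain the trace norm bounds

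$$\|W|_{D_i\times D_j}\|_{\rm tr}\le C\varepsilon^dN(r),\qquad \|(W-W(z_1,z_2))|_{D_1\times D_2}\|_{\rm tr}\le C\kappa\varepsilon^dN(r). \tag{3.5}$$

For $\phi_1,\phi_2\in\mathcal F$, let $a_i=\phi_i((\cdot-z_i)/\varepsilon)$ and consider

$$g(t_1,t_2)=\ell(\Phi(t_1a_1+t_2a_2))=\sum_{j,k}g_{jk}t_1^jt_2^k.$$

By (2.2) and (3.5), $\sum_{j+k=n}|g_{jk}|\le C2^n\|\Gamma\|^{n-1}\varepsilon^dN(r)$ for $n\ge1$.

Take $t=c_1\varepsilon^m$, where $c_1\le1$ is small and depends only on $U$, $\mathcal F$ and $\|\Gamma\|$. Then $t\|\Gamma\|\le1/4$, and $t_1a_1+t_2a_2\in U$ for $|t_1|,|t_2|\le t$. Apply the centered second difference with step $t$ in both variables at the origin. The result equals $4\sum_{j,k\ge1}g_{2j,2k}t^{2j+2k}$ and has modulus at most $16$. Therefore

$$|g_{22}|\le4t^{-4}+Ct^2\varepsilon^dN(r). \tag{3.6}$$

*Step 3: the interaction.* By (2.2), $-g_{22}$ is the sum of the six terms

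$$\langle a_{i_1}\Gamma a_{i_2}\Gamma a_{i_3}\Gamma a_{i_4},W\rangle$$

in which each of the indices $1,2$ occurs twice. Let $\gamma=1/\sigma_0(z_0)$. By Lemma 2.2(a), the kernel of $\Gamma$ on $D_1\times D_2$ is

$$\gamma\,\Gamma_0(z_1-z_2)+O((R+\kappa)\lambda^{-d}). \tag{3.7}$$

Thus $\|1_{D_1}\Gamma1_{D_2}\|\le C\beta$. In four of the six terms the index changes at least twice, so by (3.5) they are bounded by $C\beta^2\varepsilon^dN(r)$. The remaining terms, with indices $1122$ and $2211$, are equal by symmetry.

Lemma 2.2(a) also gives $\|a_i\Gamma a_i-\gamma a_i\Gamma_0a_i\|\le CR$. In the term $1122$ we make these two replacements, replace the middle factor $\Gamma$ by the constant kernel in (3.7), and replace $W$ by $W(z_1,z_2)$. By (3.5), the total error is at most $C(R+\kappa)\beta\varepsilon^dN(r)$. Since $\int a_i\Gamma_0a_i=\varepsilon^dQ_{\phi_i}$, we find, with $e=(z_1-z_2)/\lambda$,

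$$\big|g_{22}+2\gamma^3\beta\varepsilon^d\langle Q_{\phi_1}\Gamma_0(e)Q_{\phi_2},W(z_1,z_2)\rangle\big|\le C(R+\kappa)\beta\varepsilon^dN(r). \tag{3.8}$$

*Step 4: absorption.* We have $t^2/\beta\le\varepsilon^{2m-d}\le\kappa$. Combining (3.2), (3.4), (3.6) and (3.8), and taking the supremum over $z_1,z_2'$, yields

$$N(r-3s)\le C(R+\kappa)N(r)+Cc_1^{-4}(\kappa^2s)^{-n},\qquad n=4m+2d.$$

Now fix $R$ and $\kappa$ so that $C(R+\kappa)\le1/2$. Choose $\vartheta\in(0,1)$ with $\vartheta^n=3/4$, and put $r_i=R-\vartheta^iR/2$. Then

$$N(r_i)\le\tfrac12N(r_{i+1})+C'(4/3)^i,$$

with $C'$ independent of $\ell$. Iteration gives $N(R/2)\le2^{-i}N(R)+3C'$. Letting $i\to\infty$ completes the proof. □

We fix this $R$ and let $J$ be the restriction map of Lemma 2.3.

**Theorem 3.3.** *Let Assumption 3.1 hold. There is $C>0$ such that, for every bounded symmetric operator $M$ on $L^2(B_{R/4};\mathbb R^d)$, one has $[M]\in D(P)$ and*

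$$\|P[M]\|_{\mathcal Y}\le C\|J^*MJ\|_{\rm HS}. \tag{3.9}$$

*In particular, $\|P[M]\|_{\mathcal Y}\le C'\|M\|$.*

*Proof.* For $\ell\in\mathcal L$ put $p_j=Sf_j|_{B_{R/2}}\in\mathcal H_{R/2}$. By Lemma 3.2,

$$|\ell([M])|=\Big|\sum_jc_j(J^*MJp_j,p_j)\Big|\le\|J^*MJ\|_{\rm HS}\|W\|_{L^2(B_{R/2}\times B_{R/2})}\le C\|J^*MJ\|_{\rm HS}\,|\ell|_U.$$

Lemma 3.1 now gives (3.9). The last assertion follows because $J$ is Hilbert-Schmidt. □

**Theorem 3.4.** *Let Assumption 3.1 hold, and let $m$ be as in (3.1). For every $\rho>0$ there is $c>0$ such that, for each sufficiently small $\delta>0$, some $h\in C_c^\infty(\omega)$ with $\|h\|_{\mathcal X}\le\rho$ satisfies*

$$\|F(\sigma_0+h)-F(\sigma_0-h)\|_{\mathcal Y}\le\delta,\qquad \|h\|_{L^2}\ge c|\log\delta|^{-3m}.$$

*Proof.* Let $\Pi_n$ be the projection onto the first $n$ right singular vectors of $J$. By Lemma 2.3, $\|J-J\Pi_n\|_{\rm HS}\le C\exp(-cn^{1/(d+1)})$.

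Let $Z_n\subset C_c^\infty(B_{R/4})$ be spanned by $n^2+1$ disjointly supported translates of a bump function scaled to radius comparable to $n^{-2/d}$. On $Z_n$ we have $\|h\|_{H^m}\le Cn^{2m/d}\|h\|_{L^2}$. Choose $\rho'>0$ so that $\|h\|_{H^m}\le\rho'$ implies $h\in U$ and $\|h\|_{\mathcal X}\le\rho$.

On the sphere $\|h\|_{H^m}=\rho'$ of $Z_n$, the map

$$h\mapsto\Pi_nJ^*(\mathcal T(h)-\mathcal T(-h))J\Pi_n$$

is continuous and odd, with values in a space of dimension $n^2$. By the Borsuk-Ulam theorem it has a zero $h$. For this $h$, (3.9) gives

$$\|F(\sigma_0+h)-F(\sigma_0-h)\|\le C\exp(-cn^{1/(d+1)}),$$

while $\|h\|_{L^2}\ge cn^{-2m/d}$. Take $n$ to be a sufficiently large multiple of $|\log\delta|^{d+1}$, rounded up, and note that $2(d+1)/d\le3$. □

Theorem 3.4 also excludes every local factorization $F(\sigma)-F(\sigma_0)=K\,G(\sigma)$ in which $G$ is bi-Lipschitz into a Banach space and $K$ is bounded, linear and injective. Indeed, $K^{-1}P$ is closed, so the theorem would apply to $G$. Thus a range invariance condition of this form requires a noninjective $K$.

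## 4. The cone condition

We now test $F$ on oscillating perturbations. By Theorem 3.3, their linear effect is negligible in every admissible data norm.

**Lemma 4.1.** *Let $\chi\in C_c^\infty(B_{R/4})$, $|e|=1$, $t_N=N^{-m-1}$ and $h_N=t_N\chi\cos(Ne\cdot z)$. Then, as $N\to\infty$, we have $\|h_N\|_{\mathcal X}\to0$, $\|P[h_N]\|=O(N^{-k})$ for every $k$, and*

$$t_N^{-2}\big(F(\sigma_0+h_N)-F(\sigma_0)\big)\to-\tfrac12P[\sigma_0^{-1}\chi^2e\otimes e]\quad\text{in }\mathcal Y. \tag{4.1}$$

*Proof.* The first assertion follows from (3.1). Let $(p_i)$ be an orthonormal basis of $\mathcal H_{R/2}$. The map $J$ is bounded into $H^{k+d}(B_{R/4})$, whose embedding in $H^k(B_{R/4})$ is Hilbert-Schmidt. Hence $\sum_i\|p_i\|^2_{H^k(B_{R/4})}<\infty$. Integration by parts gives

$$|(h_Np_i,p_j)|\le C_kN^{-k}\|p_i\|_{H^k(B_{R/4})}\|p_j\|_{H^k(B_{R/4})},$$

so the second assertion follows from (3.9).

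Write $v_N=h_N/t_N$, and let $p\in L^2(B_{R/4};\mathbb R^d)$. Since $v_Np\rightharpoonup0$ and $E$ is compact, $E(v_Np)\to0$. Plancherel's theorem and dominated convergence show that $\Gamma_0(v_Np)-v_N(e\otimes e)p\to0$ in $L^2$. Moreover $v_N^2\to\chi^2/2$ weak-star in $L^\infty$. Consequently

$$v_N\Gamma v_N\to\tfrac12\sigma_0^{-1}\chi^2e\otimes e$$

in the weak operator topology. These operators are uniformly bounded. Approximating $J$ by operators of finite rank, we see that after multiplication by $J^*$ on the left and $J$ on the right they converge in Hilbert-Schmidt norm. Since

$$\mathcal T(h_N)=h_N-t_N^2v_N\Gamma v_N+O(t_N^3)$$

in operator norm, Theorem 3.3 gives (4.1). □

**Theorem 4.2.** *Let Assumption 3.1 hold, and let $F$ be Fréchet differentiable at $\sigma_0$. Suppose that for some $K,\theta>0$,*

$$\|F(\sigma_0+h)-F(\sigma_0)-F'(\sigma_0)h\|\le K\|F'(\sigma_0)h\|^\theta \tag{4.2}$$

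*for all $h\in C_c^\infty(\omega)$ with $\|h\|_{\mathcal X}$ sufficiently small. Then $F'(\sigma_0)=0$ on $C_c^\infty(\omega)$, and $F(\sigma_0+h)=F(\sigma_0)$ for all these $h$.*

*Proof.* By (2.2) and Theorem 3.3, $F'(\sigma_0)h=P[h]$ for $h\in C_c^\infty(B_{R/4})$. Insert $h_N$ in (4.2) and divide by $t_N^2$. Lemma 4.1 yields $P[\sigma_0^{-1}\chi^2e\otimes e]=0$. Summing over an orthonormal basis of $\mathbb R^d$ gives

$$F'(\sigma_0)(\sigma_0^{-1}\chi^2)=0\qquad\text{for all }\chi\in C_c^\infty(B_{R/4}).$$

Every test function is the product of itself and a cutoff, hence a difference of two squares of test functions. Therefore $F'(\sigma_0)$ vanishes on $C_c^\infty(B_{R/4})$. As $z_0\in\omega$ was arbitrary, a partition of unity gives the first assertion. The second then follows from (4.2). □

The cone condition (1.2) implies (4.2) with $\theta=1$ and $K=\eta/(1-\eta)$. The weak cone condition of [16] also implies (4.2), since it bounds $\|F(\sigma_0+h)-F(\sigma_0)\|$ by a multiple of $\|F'(\sigma_0)h\|$.

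The absence of measurements in $\omega$ is essential. For the full observation $F(\sigma)=A_\sigma^{-1}f\in V$, the Taylor remainder is

$$-A_\sigma^{-1}(A_{\bar\sigma}-A_\sigma)(F(\bar\sigma)-F(\sigma)),$$

so (1.2) holds on small balls of $L^\infty$.

**Corollary 4.3.** *Let $\mathcal X$ be a Banach space with $C_c^\infty(\Omega)\subset\mathcal X\hookrightarrow L^\infty(\Omega)$, let $\mathcal Y$ be a space of forms, and let $\sigma_0$ be smooth in $\Omega$. Suppose that $F=\Lambda(\cdot)-\Lambda(\sigma_0)$ is Fréchet differentiable into $\mathcal Y$ near $\sigma_0$. Then (1.2) fails on every neighborhood of $\sigma_0$, for every $\eta<1$.*

*Proof.* Otherwise Theorem 4.2, applied to every $\omega\Subset\Omega$, gives $\int h|\nabla u_f|^2=0$ for all $h\in C_c^\infty(\Omega)$ and $f\in C^\infty(\bar\Omega)$. This is false when $f$ is not constant on $\partial\Omega$. □

If functions smooth in $\Omega$ are dense in $\mathcal X$, as for $W^{k,p}(\Omega)$ with $kp>d$ and $p<\infty$, then (1.2) fails on every ball of conductivities in $\mathcal X$. The next result shows that the scheme itself can fail.

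**Theorem 4.4.** *In the setting of Corollary 4.3, let $\sigma_0=1$, and let $F$ be continuously differentiable near $1$. For every $\mu\in(0,1)$ and $\rho>0$ there is $\sigma^\dagger$ with $\|\sigma^\dagger-1\|_{\mathcal X}<\rho$ such that $y=F(\sigma^\dagger)$ satisfies*

$$\inf_{h\in\mathcal X}\|y-F(1)-F'(1)h\|>\mu\|y-F(1)\|>0. \tag{4.3}$$

*Consequently, for all sufficiently small $\delta\ge0$, the scheme started at $1$ neither stops at $n=0$ nor admits a first step.*

*Proof.* Let $T=F'(1)$, so that $(Th)(f,g)=\int h\nabla u_f\cdot\nabla u_g$. Let $\ell$ be evaluation at the pair of harmonic functions $(e_1\cdot z,\ e_2\cdot z)$. This functional is continuous on $\mathcal Y$, and it vanishes on the range of $T$ because the two gradients are orthogonal.

Apply Lemma 4.1 with $\chi\ne0$ and $e=(e_1+e_2)/\sqrt2$. The limit $y_*$ in (4.1) satisfies $\ell(y_*)=-\frac14\int\chi^2\ne0$. Hence its distance $d_*$ from the range of $T$ is positive, and we may choose $w\in\mathcal X$ with $\mu\|y_*-Tw\|<d_*$.

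Put $\sigma_N=1+h_N-t_N^2w$. Then $\sigma_N\to1$, and (4.1) together with the continuity of $F'$ gives

$$t_N^{-2}(F(\sigma_N)-F(1))\to y_*-Tw.$$

The limit has distance $d_*$ from the range of $T$. Thus $\sigma^\dagger=\sigma_N$ satisfies (4.3) for large $N$. Both strict inequalities persist when $y$ is replaced by a nearby $y^\delta$. For small $\delta$ the initial residual therefore exceeds $\tau\delta$, and (2.1) has no solution. □

Only the range of $F'(1)$ enters (4.3). The breakdown therefore persists under any change of the penalty and any local $C^1$ change of variables in $\mathcal X$. It also affects every inexact Newton method that must reduce the linearized residual by a prescribed factor.

## 5. Convergence analysis for analytic conductivities

We now give up the test functions. For large $L$, let $\mathcal X_L$ be the Hilbert space of real power series

$$h=\sum_\alpha c_\alpha z^\alpha,\qquad \|h\|_L^2=\sum_\alpha c_\alpha^2L^{2|\alpha|}<\infty.$$

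Fix an integer $s>1+d/2$, and let $\mathcal Y$ be the Hilbert space of symmetric Hilbert-Schmidt forms on $H^s(\Omega)$. This is a space of forms. Since $H^s\hookrightarrow H^1$ is Hilbert-Schmidt, the bounded symmetric forms on $H^1(\Omega)$ embed continuously in $\mathcal Y$. Thus $F=\Lambda(\cdot)-\Lambda(1)$ is analytic near $1$ from $L^\infty(\Omega)$ to $\mathcal Y$, and there

$$\|F(\sigma+h)-F(\sigma)-F'(\sigma)h\|\le C\|h\|_{L^\infty(\Omega)}^2. \tag{5.1}$$

Put $r_\Omega=\max_{\bar\Omega}|z|$ and $\varrho=2r_\Omega+1$. Let $\mathcal A$ consist of the functions

$$\phi(z)=\int_{\mathbb C^d}e^{\lambda\cdot z}\,d\nu(\lambda),\qquad z\in\mathbb R^d,\ |z|<\varrho,$$

where $\nu$ is a complex measure with $\int e^{\varrho|\lambda|}\,d|\nu|<\infty$. The norm $\|\phi\|_{\mathcal A}$ is the infimum of this integral over all representations. As a quotient of a weighted convolution algebra, $\mathcal A$ is a unital Banach algebra. It embeds continuously in $C^k(\bar\Omega)$ for every $k$, and $\|\phi\|_{L^\infty(\Omega)}\le\|\phi\|_{\mathcal A}$.

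Cauchy's formula on the circle of radius $1/\varrho$ shows that each coordinate function has norm at most $e\varrho$. Hence $\|z^\alpha\|_{\mathcal A}\le(e\varrho)^{|\alpha|}$. For $L\ge2e\varrho$ it follows that $\|\partial^\alpha h\|_{\mathcal A}\le C_\alpha\|h\|_L$.

**Lemma 5.1.** *Let $C_*=2e^{5\varrho}$ and $\|q\|_{\mathcal A}\le1/(2C_*)$. For every $\zeta\in\mathbb C^d$ and $\phi\in\mathcal A$ there is $w\in\mathcal A$ with*

$$(\Delta+2\zeta\cdot\nabla-q)w=\phi,\qquad \|w\|_{\mathcal A}\le2C_*\|\phi\|_{\mathcal A}.$$

*Proof.* Let $p(\lambda)=\lambda\cdot\lambda+2\zeta\cdot\lambda$. For each $\lambda$, the polynomial $t\mapsto p(\lambda+te_1)$ is monic of degree two. Let $r(\lambda)$ be the least $r\in\{1,3,5\}$ for which both roots have distance at least one from the circle $|t|=r$. Such an $r$ exists, since each root excludes at most one value. On that circle $|p(\lambda+te_1)|\ge1$.

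If $\nu$ represents $\phi$, put $\lambda_\theta=\lambda+r(\lambda)e^{i\theta}e_1$ and

$$w(z)=\frac1{2\pi}\int_{\mathbb C^d}\int_0^{2\pi}\frac{e^{\lambda_\theta\cdot z}}{p(\lambda_\theta)}\,d\theta\,d\nu(\lambda).$$

The mean value property gives $(\Delta+2\zeta\cdot\nabla)w=\phi$. For a nearly optimal $\nu$ we have $\|w\|_{\mathcal A}\le C_*\|\phi\|_{\mathcal A}$. This settles the case $q=0$. In general, solve this equation successively with right sides $\phi,qw_0,qw_1,\dots$, and sum the resulting solutions $w_0,w_1,\dots$. □

**Lemma 5.2.** *There is $L_0$, depending only on $\Omega$, such that for each $L\ge L_0$ there are $\rho_0,C>0$ with*

$$\|h\|_{L^\infty(\Omega)}^2\le C\|h\|_L\,\|F'(\sigma)h\| \tag{5.2}$$

*for all $h\in\mathcal X_L$ and all $\sigma$ with $\|\sigma-1\|_L\le\rho_0$.*

*Proof.* Let $L\ge2e\varrho$. For small $\rho_0$, the functions $\sigma^{\pm1/2}$ are uniformly bounded in $\mathcal A$, and

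$$q=\frac{\Delta\sigma}{2\sigma}-\frac{|\nabla\sigma|^2}{4\sigma^2}$$

satisfies $\|q\|_{\mathcal A}\le C\rho_0$. We will use the Liouville identity

$$\nabla\cdot(\sigma\nabla(\sigma^{-1/2}w))=\sigma^{1/2}(\Delta-q)w. \tag{5.3}$$

Let $\lambda\in\mathbb C^d$, and choose real orthonormal vectors $v,v'$ whose span contains $\operatorname{Re}\lambda$ and $\operatorname{Im}\lambda$. Decomposing $\lambda$ along $v\pm iv'$ gives $\lambda=\zeta_1+\zeta_2$ with $\zeta_j\cdot\zeta_j=0$ and $|\zeta_j|\le|\lambda|$. By Lemma 5.1 with $\phi=q$, and by (5.3), there are solutions

$$u_j=\sigma^{-1/2}e^{\zeta_j\cdot z}(1+w_j),\qquad \|w_j\|_{\mathcal A}\le C\rho_0,$$

of $\nabla\cdot(\sigma\nabla u_j)=0$. After decreasing $\rho_0$, independently of $\lambda$, we have

$$\|\sigma u_1u_2-e^{\lambda\cdot z}\|_{\mathcal A}\le\tfrac12e^{\varrho|\lambda|},\qquad \|u_1\|_{H^s(\Omega)}\|u_2\|_{H^s(\Omega)}\le Ce^{\varrho|\lambda|}. \tag{5.4}$$

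Put $a=\|F'(\sigma)h\|$, and consider the bounded functional

$$g(\psi)=\int_\Omega\frac h{2\sigma}\nabla\cdot\big(\sigma\nabla(\psi/\sigma)\big)\,dz,\qquad \psi\in\mathcal A.$$

Extending forms complex bilinearly, we have

$$g(\sigma u_1u_2)=\int_\Omega h\nabla u_1\cdot\nabla u_2\,dz=(F'(\sigma)h)(u_1,u_2).$$

Hence, by the definition of $\mathcal A$ and (5.4),

$$\|g\|\le\sup_\lambda e^{-\varrho|\lambda|}|g(e^{\lambda\cdot z})|\le Ca+\tfrac12\|g\|.$$

Thus $\|g\|\le Ca$. Given $\phi\in\mathcal A$, use Lemma 5.1 with $\zeta=0$ to solve $(\Delta-q)w=2\sigma^{1/2}\phi$. By (5.3), $g(\sigma^{1/2}w)=\int_\Omega h\phi$. Therefore

$$\Big|\int_\Omega h\phi\,dz\Big|\le Ca\|\phi\|_{\mathcal A},\qquad \phi\in\mathcal A. \tag{5.5}$$

There is $K\ge2$, depending only on $\Omega$, such that every polynomial $\phi$ of degree at most $n$ satisfies

$$\|\phi\|_{\mathcal A}\le K^{n+1}\|\phi\|_{L^2(\Omega)}. \tag{5.6}$$

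Indeed, expand $\phi$ in the orthonormal tensor Legendre polynomials of a cube in $\Omega$. By the three-term recurrence, their norms in the algebra $\mathcal A$ grow at most exponentially with the degree.

Set $L_0=2e\varrho K^3$, let $L\ge L_0$, and let $h_n$ be the Taylor polynomial of $h$ of degree $n$. Then

$$\|h-h_n\|_{\mathcal A}\le\|h\|_L\sum_{|\alpha|>n}(e\varrho/L)^{|\alpha|}\le2^dK^{-3n}\|h\|_L.$$

Taking $\phi=h_n$ in (5.5) and using (5.6) gives

$$\|h_n\|_{L^2(\Omega)}\le C(K^na+K^{-3n}\|h\|_L).$$

A second application of (5.6) yields

$$\|h\|_{L^\infty(\Omega)}\le C(K^{2n}a+K^{-2n}\|h\|_L),\qquad n\ge0.$$

Since $a\le C\|h\|_L$, taking the infimum over $n$ proves (5.2). □

**Theorem 5.3.** *Let $\mathcal X=\mathcal X_L$ with $L\ge L_0$, let $\mathcal Y$ be the Hilbert-Schmidt space above, and let $p=r=2$, $0<\mu<1$ and $\tau>1/\mu$. For all sufficiently small $\rho>0$, the map $F=\Lambda(\cdot)-\Lambda(1)$ satisfies (1.2) on the ball $\|\sigma-1\|_L\le2\rho$ with $\eta\le C\rho$. If $\|\sigma^\dagger-1\|_L\le\rho$, then the scheme for $y=F(\sigma^\dagger)$ started at $1$ is well-defined and stops after $n_\delta=O(1+|\log\delta|)$ steps. Moreover,*

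$$\|\sigma_{n_\delta}-\sigma^\dagger\|_L\to0\quad\text{as }\delta\to0,\qquad \|\sigma_{n_\delta}-\sigma^\dagger\|_{L^\infty(\Omega)}\le C\delta^{1/2}.$$

*Proof.* Let $\sigma$ and $\sigma+h$ lie in the ball $\|\cdot-1\|_L\le2\rho$, where $2\rho\le\rho_0$. By (5.1) and (5.2),

$$\|F(\sigma+h)-F(\sigma)-F'(\sigma)h\|\le C\rho\|F'(\sigma)h\|.$$

For $C\rho\le1/2$, this gives $\|F'(\sigma)h\|\le2\|F(\sigma+h)-F(\sigma)\|$. Hence (1.2) holds with $\eta=2C\rho$, and (5.2) implies

$$\|h\|_{L^\infty(\Omega)}^2\le C\rho\|F(\sigma+h)-F(\sigma)\|. \tag{5.7}$$

In particular, $F$ is injective on this ball.

For small $\rho$ the conditions on $\eta,\mu,\tau$ in Lemma 2.1 are met. That lemma therefore applies on the closed ball of radius $\rho$ about $\sigma^\dagger$, which contains the initial guess $1$. It gives well-definedness, the bound on $n_\delta$ and the convergence in $\mathcal X_L$. Finally, $\|F(\sigma_{n_\delta})-F(\sigma^\dagger)\|\le(\tau+1)\delta$, so (5.7) gives the rate. □

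## References

[1] M. Bebendorf and W. Hackbusch, *Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients*, Numer. Math., 95 (2003), 1–28.

[2] A. P. Calderón, *On an inverse boundary value problem*, in Seminar on Numerical Analysis and its Applications to Continuum Physics, Soc. Brasil. Mat., Rio de Janeiro, 1980, 65–73.

[3] T. Daudé, F. Macià, C. Meroño and F. Nicoleau, *Stable factorization of the Calderón problem via the Born approximation*, preprint, 2024.

[4] M. V. de Hoop, L. Qiu and O. Scherzer, *Local analysis of inverse problems: Hölder stability and iterative reconstruction*, Inverse Problems, 28 (2012), 045001.

[5] M. Giaquinta and E. Giusti, *On the regularity of the minima of variational integrals*, Acta Math., 148 (1982), 31–46.

[6] M. Hanke, *A regularizing Levenberg-Marquardt scheme, with applications to inverse groundwater filtration problems*, Inverse Problems, 13 (1997), 79–95.

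[7] M. Hanke, A. Neubauer and O. Scherzer, *A convergence analysis of the Landweber iteration for nonlinear ill-posed problems*, Numer. Math., 72 (1995), 21–37.

[8] L. Hörmander, *The Analysis of Linear Partial Differential Operators I, III*, Springer, Berlin, 1983, 1985.

[9] A. Ishida and S. Nagayasu, *Convergence of Levenberg-Marquardt method in Banach spaces*, arXiv:2610.39131, 2026.

[10] Q. Jin, *On the regularizing Levenberg-Marquardt scheme in Banach spaces*, preprint, 2011.

[11] B. Kaltenbacher, *Convergence rates under a range invariance condition with application to electrical impedance tomography*, arXiv:2403.18704, 2024.

[12] S. Kindermann, *On the tangential cone condition for electrical impedance tomography*, Electron. Trans. Numer. Anal., 57 (2022), 17–34.

[13] H. Koch, A. Rüland and M. Salo, *On instability mechanisms for inverse problems*, Ars Inven. Anal. (2021), Paper No. 7.

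[14] A. Lechleiter and A. Rieder, *Newton regularizations for impedance tomography: convergence by local injectivity*, Inverse Problems, 24 (2008), 065009.

[15] N. Mandache, *Exponential instability in an inverse problem for the Schrödinger equation*, Inverse Problems, 17 (2001), 1435–1444.

[16] O. Scherzer, *Convergence criteria of iterative methods based on Landweber iteration for solving nonlinear problems*, J. Math. Anal. Appl., 194 (1995), 911–933.

[17] J. Sylvester and G. Uhlmann, *A global uniqueness theorem for an inverse boundary value problem*, Ann. of Math., 125 (1987), 153–169.

[18] L. Tartar, *H-measures, a new approach for studying homogenisation, oscillations and concentration effects in partial differential equations*, Proc. Roy. Soc. Edinburgh Sect. A, 115 (1990), 193–230.
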